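\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\dd}{\,\mathrm d}

\title{Testing for a constant link in the monotone\\ single-index mixture cure model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the monotone single-index mixture cure model, the index coefficients have a meaning only if the link is not constant. We study the likelihood ratio test of a constant link. Here the index is not identified under the null hypothesis and the alternative is infinite dimensional. For a known index the statistic is close to $\log n$. We determine the additional cost of maximizing over the index, with its exact constant, and show that it is governed by the number $V_n$ of extreme points of the covariate cloud. For $d$ covariates on a smooth convex body, the statistic is asymptotic to $\kappa_d\log n$, where $\kappa_d$ is the speed of a branching random walk, $\kappa_2\approx2.987$ and $\kappa_d\uparrow3\sqrt3$. For covariates on a rectangle it exceeds $\log n$ by $\{6(d-1)\log n\log\log n\}^{1/2}$, and for Gaussian covariates $6$ is replaced by $3$. We also prove that the smallest detectable variance of the cure probability has order $(\log n\log V_n)^{1/2}/n$, and that the likelihood ratio test attains this rate. The results include the monotone binary choice model as a special case.
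\end{abstract}

\section{Introduction}
In many time-to-event studies a part of the population is not at risk of the event at all. A cancer patient may be cured by the treatment, and a borrower may never default. A basic question in such studies is whether the covariates change the chance of being cured, or only the time at which the event occurs for those who are not cured. Mixture cure models separate the two effects by means of an incidence, which is the probability of being uncured, and a latency, which is the distribution of the event time for the uncured. See \cite{AK} for a review.

The classical choice for the incidence is logistic regression, combined with a parametric \cite{Far} or a Cox latency \cite{ST,Lu}. A single-index incidence with an unknown link was proposed in \cite{AKL}, and a partly linear single-index cure model in \cite{LWB}. Musta and Yuen \cite{MY} required the link to be monotone, so that the signs of the coefficients can be interpreted, and proved consistency of a smoothed isotonic likelihood estimator. Their theory assumes that the link is not constant. Their Experiment~B shows that this matters in practice: with a rather flat true link, about one fit in five returned a constant link, and the estimated index was highly variable. They suggest range regularization as a warning device, but no test is given. Tests for covariate effects on the cure rate exist outside the single-index framework \cite{LC}.

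The natural test within the model compares the maximized likelihood with that of a constant link. It needs no bandwidth. However, under the null hypothesis every direction is a true index, and each direction carries its own isotonic likelihood ratio, which diverges with $n$. The estimation theory for monotone single-index models \cite{Cos,GH,BDJ} does not describe the maximum of this random field. To our knowledge its behavior has not been determined even for uncensored binary responses.

We find this behavior for covariates on a smooth convex body, on a rectangle, and with a Gaussian distribution. The three answers are different, but they follow one rule. If the fitted index is treated as though it had been chosen in advance, the resulting $p$-value under the null hypothesis is $V_n^{-1+o_P(1)}$, where $V_n$ is the order of the number of vertices of the convex hull of the covariates. The rule does not depend on the latency or on the censoring, and the two components of the model may share covariates. We then show that the same quantity determines the minimax detection rate, and that the likelihood ratio test attains it without any smoothness assumption on the link.

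Section~2 presents the model. Section~3 defines the test and relates it to earlier work, and Section~4 states the results. All proofs are in the Appendix.

\section{Model description}
Let $T\in[0,\infty]$ be the event time, with $T=\infty$ for a cured subject, and let $C$ be a finite censoring time. We observe $n$ independent copies of $(Y,\Delta,X,Z)$, where $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. The covariate vectors $X\in\mathbb R^d$ and $Z$ may overlap or coincide, and $d\ge2$ is fixed. Given $(X,Z)$, the times $T$ and $C$ are independent and
\[
\PP(T\le t\mid X=x,Z=z)=p(x)F_u(t\mid z),\qquad p(x)=\varphi_0(\gamma_0^Tx).
\]
Here $\gamma_0$ lies on the unit sphere $\mathcal S_{d-1}$ and $F_u(\cdot\mid z)$ is a proper distribution function. The main example is the Cox latency of \cite{MY}, but its form plays no role in our proofs. We assume the following throughout.
\begin{itemize}
\item[(A1)] (i) The link $\varphi_0$ is non-decreasing with values in $[2\epsilon',1-2\epsilon']$, for a fixed $\epsilon'\in(0,1/4)$.

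(ii) There are $\tau_0<\infty$ and $c_0>0$ such that $F_u(\tau_0\mid Z)=1$ and $\PP(C\ge\tau_0\mid X,Z)\ge c_0$ almost surely.
\end{itemize}
If $C\ge\tau_0$ always, then $\Delta$ is the uncure status and we obtain the monotone binary choice model of \cite{Cos}. The hypothesis of interest is
\[
H_0:\quad p(x)=p_0\ \text{ for some unknown constant }p_0.
\]

\section{Testing method}
Let $\mathcal M_{\epsilon'}$ be the set of non-decreasing functions from $\mathbb R$ to $[\epsilon',1-\epsilon']$. The statistic is obtained in two steps.
\begin{enumerate}
\item Estimate the latency by some $\hat F_u$ with values in $[0,1]$, and form the incidence log-likelihoods
\[
\hat l_i(p)=\Delta_i\log p+(1-\Delta_i)\log\{1-p\hat F_u(Y_i\mid Z_i)\}.
\]
We write $l_i$ for the same function with the true $F_u$.
\item Compute
\[
\LR_n=2\max_{\gamma\in\mathcal S_{d-1}}\max_{\varphi\in\mathcal M_{\epsilon'}}\sum_{i=1}^n\hat l_i\{\varphi(\gamma^TX_i)\}-2\max_{p\in[\epsilon',1-\epsilon']}\sum_{i=1}^n\hat l_i(p).
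\]
\end{enumerate}
The maximizer over $\varphi$ is the isotonic link estimator of \cite{MY} before smoothing. The same estimate of the latency is used in both terms.

\subsection{Comparison with similar problems in the literature}
For a known ordering and Gaussian observations, the likelihood ratio of a constant against a monotone mean has the chi-bar-square distribution \cite{Bar,RWD}. This is the law of a chi-square variable $\bar\chi^2_n$ whose number of degrees of freedom is a sum of independent Bernoulli$(1/k)$ variables, $2\le k\le n$. Its mean is about $\log n$ and its variance about $3\log n$. Central limit theorems with this normalization were proved in \cite{GP,Gro}, and the exact risk of isotonic regression at a constant mean was found for all exchangeable errors in \cite{SGP}. The minimax squared testing radius for a known ordering has order $(\log n)^{1/2}$ \cite{WWG}. These results are the closest to ours. They concern a single ordering, while $\LR_n$ is a maximum over as many as order $n^{2d-2}$ strongly dependent orderings. Moreover, our observations are not exchangeable given the $X_i$ when $Z$ or $C$ depends on $X$.

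When a parameter is present only under the alternative, the likelihood ratio often converges to the supremum of a fixed chi-square process \cite{Dav}. For projection pursuit with a finite dimensional link, see \cite{JJ}. In Hartigan's normal mixture problem the statistic diverges at rate $\log\log n$ \cite{Har,LS}. Our problem differs from these because order $\log n$ scales contribute to the statistic in each single direction.

\subsection{Computation of the statistic}
Suppose that the $X_i$ are distinct. A direction with ties among the $\gamma^TX_i$ can be perturbed so as to break the ties and preserve all strict inequalities, which does not decrease the maximum over $\varphi$. So only directions without ties need to be considered. The orderings they induce correspond to the cells of an arrangement of $\binom n2$ hyperplanes through the origin, and there are $O(n^{2d-2})$ of them.

For a given ordering, the maximum is computed in \cite{MY} by the EM algorithm. Since each $\hat l_i$ is concave, it also has a closed form, which is a version of the classical description of isotonic estimators by their level sets \cite{RWD}.

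\begin{prop}\label{p:layer}
Let $g_1,\dots,g_n$ be concave and continuously differentiable on $[-b_-,b_+]$, where $b_\pm\ge0$, and let $g_i(0)=0$. The maximum of $\sum_ig_i(b_i)$ over $b_+\ge b_1\ge\dots\ge b_n\ge-b_-$ equals
\[
\int_0^{b_+}\max_{0\le k\le n}\sum_{i\le k}g_i'(a)\dd a+\int_0^{b_-}\max_{0\le k\le n}\sum_{i>n-k}\{-g_i'(-a)\}\dd a .
\]
\end{prop}

\section{Asymptotic properties}
We first describe the mechanism informally. Apply Proposition~\ref{p:layer} under $H_0$ with $g_i(a)=\hat l_i(p_0+a)-\hat l_i(p_0)$. At level $a$, the integrands involve only about $a^{-2}$ subjects, those with the most extreme values of the index. As a function of $2\log a$, the integral behaves like a L\'evy process that runs for a time $\log n$. Its cumulant function and the Legendre transform of that function are
\[
\psi(t)=(1-2t)^{-1/2}-1\quad(t<1/2),\qquad \psi^*(x)=\tfrac12(x-3x^{1/3}+2)\quad(x\ge1).
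\]
Two directions share their increments as long as they select nearly the same extreme subjects. On a smooth body, directions separate at a constant exponential rate, as in a branching random walk \cite{Big}. On a rectangle, or for Gaussian covariates, the number of essentially different directions is only a power of $\log n$, and the maximum is a moderate deviation.

We use two further assumptions.
\begin{itemize}
\item[(A2)] $\max_{i\le n}|\hat F_u(Y_i\mid Z_i)-F_u(Y_i\mid Z_i)|=O_P(n^{-1/2})$.
\item[(A3)] The distribution $Q$ of $X$ is of one of the following types.
\begin{itemize}
\item[(S)] Its support $\mathcal X$ is a convex body with $C^2$ boundary of positive curvature, on which $Q$ has a density bounded away from $0$ and $\infty$. Put $V_n=n^{(d-1)/(d+1)}$.
\item[(R)] Its support $\mathcal X$ is a product of $d$ bounded intervals, on which $Q$ has a density bounded away from $0$ and $\infty$. Put $V_n=(\log n)^{d-1}$.
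\item[(G)] It is Gaussian with nonsingular covariance. Put $V_n=(\log n)^{(d-1)/2}$.
\end{itemize}
\end{itemize}
For uniform and Gaussian distributions, $V_n$ is the known order of the expected number of vertices of the convex hull of $X_1,\dots,X_n$ \cite{BL,Ray}. We use this fact only for interpretation.

\begin{remark}
In the binary choice model there is no latency to estimate. With a Cox latency, $H_0$ is a logistic/Cox model, and its maximum likelihood estimator satisfies (A2) under $H_0$ and the conditions of \cite{Lu}. For the power statement below, (A2) is also needed under the alternative. When $C$ is independent of $(T,X,Z)$, a standard way to avoid modelling the incidence is to fit the Cox model to the uncensored subjects with inverse probability of censoring weights.
\end{remark}

For $\rho\ge0$, let $\kappa(\rho)$ be the solution $x\ge1$ of $\psi^*(x)=\rho$. Equivalently,
\[
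\kappa(\rho)=u^3,\qquad\text{where }u\ge1\text{ and }(u-1)^2(u+2)=2\rho .
\]
Put $\kappa_d=\kappa\{(d-1)/(d+1)\}$. Then $\kappa_2\approx2.987$, $\kappa_3\approx3.596$, $\kappa_4\approx3.937$, and $\kappa_d\uparrow3\sqrt3$. Define
\[
r_n=\begin{cases}(\kappa_d-1)\log n&\text{under (S)},\\
\{6(d-1)\log n\,\log\log n\}^{1/2}&\text{under (R)},\\
\{3(d-1)\log n\,\log\log n\}^{1/2}&\text{under (G)}.\end{cases}
\]

\begin{theorem}\label{t:null}
Suppose that (A1)--(A3) and $H_0$ hold. Then
\[
\frac{\LR_n-\log n}{r_n}\longrightarrow1\quad\text{in probability}.
\]
\end{theorem}

Since $\kappa(\rho)-1\sim(6\rho)^{1/2}$ as $\rho\downarrow0$, in all three cases $r_n\sim\{\kappa(\log V_n/\log n)-1\}\log n$. The next corollary says that searching over the index has the effect of performing $V_n^{1+o(1)}$ independent tests.

\begin{corollary}\label{c:pvalue}
Let $\mathsf p_n$ be the value of $x\mapsto\PP(\bar\chi_n^2\ge x)$ at $x=\LR_n$. Under the assumptions of Theorem~\ref{t:null}, $\log(1/\mathsf p_n)/\log V_n\to1$ in probability.
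\end{corollary}

Without (A3) there is still a conservative critical value. It applies in particular when one covariate is continuous and the others are discrete.

\begin{prop}\label{p:any}
Suppose that (A1), (A2) and $H_0$ hold and that $Q$ has no atoms. Then $\LR_n\le\{\kappa(2d-2)+o_P(1)\}\log n$.
\end{prop}

We turn to alternatives. Let $P_p$ be the law of one observation with incidence $p$, where the latency and the law of $(X,Z,C)$ are held fixed. The strength of the signal is measured by the Kullback--Leibler divergence from the null hypothesis,
\[
s_n(p)=2n\min_{p'\in[\epsilon',1-\epsilon']}\mathrm{KL}(P_p,P_{p'}).
\]
Under (A1), this lies between two positive constant multiples of $n\operatorname{Var}\{p(X)\}$.

\begin{theorem}\label{t:power}
Suppose that (A1) and (A3) hold.
\begin{itemize}
\item[(i)] Let $p_n$ be any sequence of monotone single-index incidences satisfying (A1), along which (A2) holds, and put $s_n=s_n(p_n)$. Then
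\[
\LR_n\ge\log n+s_n-O_P\{(\log n)^{1/2}+s_n^{1/2}\}.
\]
Hence, for each $\eta>0$, the test that rejects when $\LR_n>\log n+(1+\eta)r_n$ has rejection probability tending to zero under $H_0$, and to one if $s_n\ge(1+2\eta)r_n$.
\item[(ii)] Let $p_0\in(2\epsilon',1-2\epsilon')$. There is $c>0$ such that every sequence of tests $\phi_n$, even one that uses $p_0$ and $F_u$, satisfies
\[
\liminf_{n\to\infty}\Big\{\EE_{p_0}\phi_n+\sup_{p:\,s_n(p)\ge cr_n}\EE_p(1-\phi_n)\Big\}\ge1 .
\]
The supremum is over monotone single-index incidences satisfying (A1).
\end{itemize}
\end{theorem}

Thus the smallest detectable value of $\operatorname{Var}\{p(X)\}$ has order $(\log n\log V_n)^{1/2}/n$. Compared with the rate for a known ordering \cite{WWG}, an unknown index costs a factor $(\log n)^{1/2}$ under (S), and only $(\log\log n)^{1/2}$ under (R) and (G).

\begin{remark}
Theorem~\ref{t:null} gives the leading term of $\LR_n-\log n$, and hence of every fixed quantile of it. It does not give a limit distribution, and the convergence may be slow. The constant in Theorem~\ref{t:power}(ii) is not claimed to be sharp.
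\end{remark}

\appendix
\section{Technical lemmas and proofs}

\begin{proof}[Proof of Proposition~\ref{p:layer}]
With $k(a)=\#\{i:b_i>a\}$ we have
\[
\sum_ig_i(b_i)=\sum_ig_i(-b_-)+\int_{-b_-}^{b_+}\sum_{i\le k(a)}g_i'(a)\dd a .
\]
Up to finitely many values of $a$, every non-increasing $k(\cdot)$ arises in this way. Let $k^*(a)$ be the smallest maximizer of $\sum_{i\le k}g_i'(a)$. If $a<a'$ and $k^*(a)<k^*(a')$, the sum of $g_i'(a')$ over $k^*(a)<i\le k^*(a')$ is positive. By concavity so is the sum of $g_i'(a)$, which contradicts the definition of $k^*(a)$. Thus $k^*$ is non-increasing, and the integrand can be maximized pointwise. Finally, insert $\sum_ig_i(-b_-)=-\int_{-b_-}^0\sum_ig_i'(a)\dd a$.
\end{proof}

We now fix notation. Put $L=\log n$ and $\ell=\log L$, and let $n$ be large. The positive constants $c$ and $K$ do not depend on $n$ and may change from line to line. Let $\xi_i=l_i'\{p(X_i)\}$ and $\hat\xi_i=\hat l_i'\{p(X_i)\}$ be the scores at the true incidence. The likelihood is linear in $p$, so
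\begin{equation}\label{e:lin}
\hat l_i\{p(X_i)+a\}-\hat l_i\{p(X_i)\}=\log(1+a\hat\xi_i),
\end{equation}
and likewise without hats. We use only shifts $a$ for which all $p(X_i)+a$ lie in $[\epsilon',1-\epsilon']$. For these, $1+a\xi_i$ and $1+a\hat\xi_i$ lie in $[\epsilon',1/\epsilon']$. By (A2), $\delta_n=\max_i|\hat\xi_i-\xi_i|=O_P(n^{-1/2})$.

Given $(X,Z,C)$, the variable $\Delta$ is Bernoulli$(pF)$ with $p=p(X)$ and $F=F_u(C\mid Z)$. So the score has conditional mean $0$ and variance $F/\{p(1-pF)\}$. Hence, given $X_1,\dots,X_n$,
\begin{equation}\label{e:scores}
\text{the $\xi_i$ are independent and centered, }\quad|\xi_i|\le K,\quad\sigma_i^2:=\EE\xi_i^2\ge c_0 .
\end{equation}
Until the proof of Theorem~\ref{t:power}, probabilities and $L_q$ norms $\|\cdot\|_q$ of functions of the $\xi_i$ are conditional on the $X_i$.

A \emph{list} $\pi$ is a sequence of at most $n$ distinct indices. We write $\pi[k]$ for the set of its first $k$ entries, or all entries if there are fewer than $k$. The lists $\pi\cap D$ and $\pi\setminus D$ are obtained by keeping, respectively deleting, the entries in a set $D$. Put $S(A)=\sum_{i\in A}\xi_i$ and $\nu(A)=\sum_{i\in A}\sigma_i^2$. For $a>0$ define the nonnegative variables
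\[
M^\pm_\pi(a)=\max_{k\ge0}\{\pm S(\pi[k])-a\nu(\pi[k])\},\qquad
\hat M^\pm_\pi(a)=\max_{k\ge0}\sum_{i\in\pi[k]}\frac{\pm\hat\xi_i}{1\pm a\hat\xi_i},
\]
and let $W_\pi^\pm(I)=2\int_IM_\pi^\pm(a)\dd a$. For a direction without ties, $\pi(\gamma)$ lists all subjects by decreasing $\gamma^TX_i$, and
\[
W_\gamma(I)=W^+_{\pi(\gamma)}(I)+W^-_{\pi(-\gamma)}(I).
\]
The variables $\hat W$ are defined from $\hat M$ in the same way. The two signs are treated identically, and we often omit the sign. The main range of levels is
\[
I_n=[a_-,a_+],\qquad a_-=L^{18}n^{-1/2},\qquad a_+=L^{-18}.
\]
Put $m=\lceil L^{39}\rceil$, and $\mu(I)=2\log(a_2/a_1)$ for $I=[a_1,a_2]$. Thus $\mu(I_n)=L-72\ell$.

Lists are compared at level $a$ by the distance
\[
d_a(\pi,\pi')=\max_{k\ge0}\frac{|\pi[k]\,\triangle\,\pi'[k]|}{a^{-2}+a^2k^2}\le1 .
\]
Since $|\pi[k]\triangle(\pi\setminus D)[k]|\le2|\pi[k]\cap D|$ and $|\pi[k]\triangle\pi'[k]|\le 2k$, we have
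\begin{equation}\label{e:cut}
d_a(\pi,\pi\setminus D)\le2|D|a^2,\qquad d_a(\pi,\pi')\le\frac2{a^2k_0}\ \text{ if the first $k_0$ entries agree.}
\end{equation}

\begin{lemma}\label{l:stab}
If $0<a\le1$ and $d_a(\pi,\pi')\le\delta\le1$, then $\|a\{M_\pi(a)-M_{\pi'}(a)\}\|_q\le Kq^2\delta^{1/3}$ for all $q\ge1$.
\end{lemma}
\begin{proof}
Let $x\ge1$ and $k^*=x/a^2$. Apply the maximal inequality to Hoeffding's supermartingale $\exp\{\theta S(\pi[k])-K\theta^2k\}$, with $\theta$ a small multiple of $a$. It shows that, outside an event of probability $2e^{-cx}$, both maxima are attained at some $k\le k^*$. For such $k$ we have $|\pi[k]\triangle\pi'[k]|\le2\delta x^2/a^2$, so the drift terms differ by at most $K\delta x^2/a$.

Divide $[0,k^*]$ into $\lceil1/\delta\rceil$ intervals of length at most $\delta k^*$. By Hoeffding's maximal inequality, the following hold outside an event of probability $K\delta^{-1}e^{-x}$. On each interval, $S(\pi[k])$ and $S(\pi'[k])$ oscillate by at most $K\delta^{1/2}x/a$. At the first integer of each interval, they differ by at most $K\delta^{1/2}x^{3/2}/a$. Therefore
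\[
\PP\{a|M_\pi(a)-M_{\pi'}(a)|>K\delta^{1/2}x^2\}\le K\delta^{-1}e^{-cx}.
\]
The $L_q$ norm is thus at most $K\delta^{1/2}\{q+\log(1/\delta)\}^2\le Kq^2\delta^{1/3}$.
\end{proof}

Call a random variable $R$ \emph{negligible} if $\|R\|_q\le Kq^2L^{-4}$ for all $q\ge1$. Taking $q=L^{3/2}$ gives $\PP(|R|>1)\le\exp(-L^{3/2})$. So polynomially many negligible variables are simultaneously bounded by $1$ with probability tending to one. By Lemma~\ref{l:stab} and Minkowski's inequality, for $I\subset I_n$,
\begin{equation}\label{e:negl}
\sup_{a\in I}d_a(\pi,\pi')\le KL^{-15}\quad\Longrightarrow\quad W_\pi(I)-W_{\pi'}(I)\text{ is negligible.}
\end{equation}

\begin{lemma}\label{l:bm}
Let $I=[a_1,a_2]\subset I_n$, $\mu=\mu(I)$ and $k_0=\lceil L^{15}/a_1^2\rceil$. Let $\pi$ and $\pi'$ have length at least $k_0$, with $\pi[k_0]\cap\pi'[k_0]=\emptyset$, and put $W=W_\pi^+(I)+W_{\pi'}^-(I)$. On an extended probability space, $W=G+R$, where $R$ is negligible, the law of $G$ depends only on $I$, and
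\begin{equation}\label{e:cgf}
\log\EE e^{tG}=\mu\psi(t)+O(1)
\end{equation}
locally uniformly in $t<1/2$. If $\mu\ge cL$, then, uniformly over the lists,
\begin{align}
\PP\{W\ge x\mu+o(\mu)\}&=\exp\{-\mu\psi^*(x)+o(\mu)\}&&\text{for fixed }x>1,\label{e:ld}\\
\PP\{\pm(W-\mu)\ge y(3\mu)^{1/2}\}&=\exp[-\{1+o(1)\}y^2/2]&&\text{for }y\to\infty,\ y=o(L^{1/2}).\label{e:md}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{e:cut} and \eqref{e:negl} we may cut both lists after $k_0$ entries. The two terms of $W$ are then independent, and we treat the first. Sakhanenko's theorem \cite{Sak,Shao} states that, under \eqref{e:scores}, one can construct a Brownian motion $\mathbb B$ with
\[
\EE\exp\Big\{c\max_k|S(\pi[k])-\mathbb B(\nu(\pi[k]))|\Big\}\le Kn .
\]
The largest oscillation of $\mathbb B$ between consecutive times $\nu(\pi[k])$ satisfies the same bound. With $t_0=\nu(\pi[k_0])$, the variable $M_\pi(a)$ is therefore within $K(L+q)$ of $\sup_{t\le t_0}\{\mathbb B(t)-at\}$ in $L_q$.

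The variable $M(a)=\sup_{t\ge0}\{\mathbb B(t)-at\}$ is exponential with mean $1/(2a)$. This supremum is attained beyond $t_0$ with probability at most $\exp(-a^2t_0/2)\le\exp(-cL^{15})$. By H\"older's inequality, removing the restriction $t\le t_0$ costs at most $Ka^{-1}q\exp(-cL^{15}/q)\le Ka^{-1}q^2L^{-15}$ in $L_q$. Integrating over $I$, we find that $W^+_\pi(I)-G_1$ is negligible, where $G_1=2\int_IM(a)\dd a$.

By Groeneboom's theorem \cite{Gro} (see also \cite{PR}), the slopes $s$ and lengths $x$ of the faces of the concave majorant of $\mathbb B$ on $[0,\infty)$ form a Poisson process on $(0,\infty)^2$ with intensity $(2\pi x)^{-1/2}e^{-xs^2/2}$. In the coordinates $(s,w)$ with $w=xs^2$, the intensity measure is the product of $\mathrm ds/s$ and the $\chi_1^2$ law. Since $M(a)=\sum x(s-a)_+$, we have
\[
G_1=\sum w\,h(s),\qquad h(s)=(1-a_1/s)_+^2-(1-a_2/s)_+^2\in[0,1].
\]
Campbell's formula gives $\log\EE e^{tG_1}=\int\psi\{th(s)\}\dd s/s$. We have $h=0$ below $I$, $1-h(s)\le2a_1/s$ on $I$, and $h(s)\le2a_2/s$ above $I$. Hence $\int|h-1_I|\dd s/s\le4$. Taking for $G$ the sum of two independent copies of $G_1$ proves \eqref{e:cgf}.

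The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ} gives \eqref{e:ld} for $G$. Applied at speed $y^2$, with $\psi(t)=t+3t^2/2+O(|t|^3)$, it gives \eqref{e:md} for $G$. A negligible error affects neither estimate.
\end{proof}

Under (R) and (G) we need to know that errors at different levels cancel. We use the resampling form of Burkholder's inequality, as in \cite{Wu}.

\begin{lemma}\label{l:cancel}
If $d_a(\pi(\pm\gamma),\pi(\pm\gamma'))\le\delta\le1$ for both signs and all $a\in I_n$, then, for $q\ge2$,
\[
\|W_\gamma(I_n)-W_{\gamma'}(I_n)\|_q\le K_q(1+L^{1/2}\delta^{1/4}).
\]
\end{lemma}
\begin{proof}
The mean of the difference is $O(1)$ by Lemma~\ref{l:bm}. So it suffices to bound $\Theta-\EE\Theta$, where $\Theta=W_\pi(I_n)-W_{\pi'}(I_n)$ is the difference for one sign. For $0\le j\le L$, let $B_j$ consist of the indices for which the smaller of the two ranks, in $\pi$ and in $\pi'$, lies in $[e^j,e^{j+1})$. These sets form a partition, and $|B_j|\le2e^{j+1}$.

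Replace the indices in $B_j$ by new indices that carry independent copies of their scores. This gives lists $\pi_j,\pi_j'$ and a difference $\Theta_j$. We have $d_a(\pi_j,\pi_j')\le\delta$. Since $B_j$ meets neither $\pi[k]$ nor $\pi'[k]$ when $k<e^j$, both $d_a(\pi,\pi_j)$ and $d_a(\pi',\pi_j')$ are at most $K\min(a^2e^j,a^{-2}e^{-j})$. The four terms in the integrand of $\Theta-\Theta_j$ can be paired in either way, so Lemma~\ref{l:stab} gives
\[
\|\Theta-\Theta_j\|_q\le K_q\int_0^\infty\min(\delta,a^2e^j,a^{-2}e^{-j})^{1/3}\,\frac{\mathrm da}a\le K_q\delta^{1/4}.
\]
Let $\mathcal F_j$ be generated by the scores in $B_0,\dots,B_j$. The martingale differences of $\Theta$ are $\EE(\Theta-\Theta_j\mid\mathcal F_j)$. The inequalities of Burkholder and Minkowski now give $\|\Theta-\EE\Theta\|_q^2\le K_q\sum_j\|\Theta-\Theta_j\|_q^2\le K_qL\delta^{1/2}$.
\end{proof}

The next two lemmas connect $W$ with the likelihood.

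\begin{lemma}\label{l:lik}
Assume (A1) and (A2), and let the $X_i$ be distinct. Let $\mathcal L$ be a family of at most $n^K$ lists that is determined by the $X_i$ and contains every $\pi(\gamma)$.
\begin{itemize}
\item[(a)] $\max_{\pi\in\mathcal L}|\hat W_\pi(I_n)-W_\pi(I_n)|=o_P(1)$.
\item[(b)] With probability tending to one, for all $\pi\in\mathcal L$ and $a\ge a_+$, the maximum in $\hat M_\pi(a)$ is attained at some $k\le m$.
\item[(c)] $\max_\gamma\hat W_\gamma([0,a_-])=O_P(\ell^4)$.
\item[(d)] Under $H_0$, $\max_p\sum_i\{\hat l_i(p)-\hat l_i(p_0)\}=O_P(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, with probability tending to one, every initial segment $A$ of every list in $\mathcal L$ satisfies $|S(A)|\le L|A|^{1/2}$ and $|\sum_A\xi_i^2-\nu(A)|\le L|A|^{1/2}$. In particular $\sum_A\xi_i^2\ge c|A|-KL^2$. Since $\hat\xi_i/(1+a\hat\xi_i)=\xi_i-a\xi_i^2/(1+a\xi_i)+O(\delta_n)$, it follows that
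\begin{align}
\sum_A\frac{\hat\xi_i}{1+a\hat\xi_i}&\le S(A)-(ca-K\delta_n)|A|+KaL^2,\label{e:drift}\\
\Big|\sum_A\frac{\hat\xi_i}{1+a\hat\xi_i}-S(A)+a\nu(A)\Big|&\le aL|A|^{1/2}+K(a^2+\delta_n)|A|.\label{e:approx}
\end{align}
As $\delta_n=o_P(a_-)$, with probability tending to one both $\hat M_\pi(a)$ and $M_\pi(a)$ are attained at $k\le KL^2/a^2$, for all $a\ge a_-$. This proves (b). By \eqref{e:approx} the two maxima then differ by at most $KL^2(1+\delta_n/a^2)$. The integral of this bound over $I_n$ is $O_P(L^{-16})$, which proves (a).

For (c), the sets $A=\pi(\gamma)[j]$ are cut out by half-spaces, which form a VC class. Dudley's entropy bound \cite[Corollary~2.2.8 and Theorem~2.6.4]{VW} gives $\EE\max_{|A|\le k}|S(A)|\le K\{k\log(en/k)\}^{1/2}$. Summing over the $O(\ell)$ dyadic values of $k$ between $a_-^{-2}$ and $n$, we obtain
\[
\Xi:=\max_A\frac{|S(A)|}{(|A|+a_-^{-2})^{1/2}}=O_P(\ell^{3/2}).
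\]
Let $a_0$ be a large multiple of $\delta_n+n^{-1/2}$. By \eqref{e:drift}, $\hat M_{\pi(\gamma)}(a)-KaL^2$ is at most $K(\Xi n^{1/2}+n\delta_n)$ for $a\le a_0$, and at most $\Xi/a_-+K\Xi^2/a$ for $a\ge a_0$. Integration over $[0,a_-]$ gives $O_P(1+\Xi+\Xi^2\ell)=O_P(\ell^4)$.

For (d), integrate \eqref{e:drift} with $A=\{1,\dots,n\}$, for both signs. The maximum is at most $K(|S(A)|+n\delta_n)^2/n=O_P(1)$.
\end{proof}

\begin{lemma}\label{l:edge}
Under $H_0$, for a set $D$ of at least two subjects with distinct covariates, let
\[
U_D=2\max_{\gamma,\varphi}\sum_{i\in D}[l_i\{\varphi(\gamma^TX_i)\}-l_i(p_0)].
\]
Then $\EE e^{tU_D}\le\exp(K_t\log^2|D|)$ for each $t\in(0,1/2)$.
\end{lemma}
\begin{proof}
There are at most $K|D|^{2d-2}$ orderings of $D$. For each of them we maximize $\sum_D\log(1+b_i\xi_i)$ over monotone sequences $(b_i)$ with $p_0+b_i\in[\epsilon',1-\epsilon']$. Consider a maximal block on which the maximizer has a constant value $b\ne0$, and let $g$ be the contribution of the block as a function of this value. The value can be moved slightly toward zero, so $bg'(b)\ge0$. Since $g$ is concave and $g(0)=0$, we get $g(b)\ge0$ and $g(\theta b)\ge2t\,g(b)$ for $\theta\in[2t,1]$.

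Round each value with $|b|\ge1/|D|$ toward zero to the grid $\{\pm(2t)^j:j\ge0\}$, and replace the other values by zero. The latter change costs at most $K$ in total. The rounded sequence $(\tilde b_i)$ is monotone, and for the best ordering $tU_D\le K+\sum_D\log(1+\tilde b_i\xi_i)$. Only $K_t\log|D|$ grid values occur, so there are at most $\exp(K_t\log^2|D|)$ possible rounded sequences. For each fixed one, $\prod_D(1+\tilde b_i\xi_i)$ is positive with mean one.
\end{proof}

Assumption (A3) enters only through the next lemma and the fact that $Q$ has a density. Let $H(\gamma,v)$ be the part of the support of $Q$ in the half-space $\{x:\gamma^Tx\ge z\}$ that has $Q$-measure $v$.

\begin{lemma}\label{l:geom}
Assume (A3). After an affine change of coordinates, the following hold.
\begin{itemize}
\item[(a)] For $L^{-18}\le\varepsilon\le1$, the sphere has a partition into at most $K\varepsilon^{1-d}V_n$ cells $\mathcal C$ such that, for both signs and $1/n\le v\le1-1/n$,
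\[
Q\Big\{\bigcup_{\gamma\in\mathcal C}H(\pm\gamma,v)\setminus\bigcap_{\gamma\in\mathcal C}H(\pm\gamma,v)\Big\}\le\varepsilon v.
\]
\item[(b)] Under (S), there is $K_1$ such that $H(\gamma,v)\cap H(\gamma',v)=\emptyset$ if $|\gamma-\gamma'|\ge K_1v^{1/(d+1)}$.
\item[(c)] For fixed $\eta\in(0,1)$ there are directions $\gamma_1,\dots,\gamma_N$ and $2N$ disjoint sets $R_j^\pm$ with
\[
Q\{H(\pm\gamma_j,v)\setminus R_j^\pm\}\le L^{-18}v\qquad\text{for all }v\le n^{-\eta}.
\]
Here $\log N\sim\log V_n$ under (R) and (G), and $\log N\sim\eta\log V_n$ under (S).
\end{itemize}
\end{lemma}
\begin{proof}
We take $\mathcal X=[0,1]^d$ under (R) and $Q=N(0,I_d)$ under (G). Such a change does not affect the model or $\LR_n$.

Under (S) and (R), let $f_\gamma$ be a positive multiple of $x\mapsto\max_{x'\in\mathcal X}\gamma^T(x'-x)$, so that $H(\gamma,v)=\{f_\gamma\le t_\gamma\}$ for some $t_\gamma=t_\gamma(v)$. We claim that (a) follows if, for a sufficiently small multiple $\varepsilon_1$ of $\varepsilon$,
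\begin{equation}\label{e:depth}
|f_{\gamma'}-f_\gamma|\le\varepsilon_1(f_\gamma+t_\gamma)\quad\text{on }\mathcal X
\end{equation}
whenever $\gamma,\gamma'$ are both in $\mathcal C$ or both in $-\mathcal C$. Indeed, every set $\{f_{\gamma'}\le t_\gamma\}$ then lies between the two sets $\{f_\gamma\le(1\pm3\varepsilon_1)t_\gamma\}$. Contracting $\mathcal X$ toward a zero of $f_\gamma$ shows that $\operatorname{vol}\{f_\gamma\le\lambda t\}\le\lambda^d\operatorname{vol}\{f_\gamma\le t\}$ for $\lambda\ge1$. So, for each $t\in\{t_\gamma:\gamma\in\mathcal C\}$, the union and the intersection over $\gamma'\in\mathcal C$ of the sets $\{f_{\gamma'}\le t\}$ have measure within $K\varepsilon_1v$ of $v$. Both are monotone in $t$, and the claim follows.

\emph{Case (S).} Let $x_\gamma$ be the boundary point with outer normal $\gamma$, and let $f_\gamma(x)=\gamma^T(x_\gamma-x)$. The map $\gamma\mapsto x_\gamma$ is bi-Lipschitz. By Blaschke's rolling theorem, $\mathcal X$ lies between two balls of fixed radii tangent at $x_\gamma$. Hence $|x-x_\gamma|^2\le Kf_\gamma(x)$ on $\mathcal X$, and $t_\gamma(v)\asymp v^{2/(d+1)}$. This gives (b). Part (c) follows with $R_j^\pm=H(\pm\gamma_j,n^{-\eta})$ for suitably separated directions. For $|\gamma-\gamma'|\le\theta$ we have
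\[
f_{\gamma'}(x)-f_\gamma(x)=f_{\gamma'}(x_\gamma)+(\gamma-\gamma')^T(x-x_\gamma),\qquad 0\le f_{\gamma'}(x_\gamma)\le(\gamma'-\gamma)^T(x_{\gamma'}-x_\gamma).
\]
So $|f_{\gamma'}-f_\gamma|\le K(\theta^2+\theta f_\gamma^{1/2})$. Cells of diameter $\theta=c\varepsilon n^{-1/(d+1)}$ therefore satisfy \eqref{e:depth}.

\emph{Case (R).} After reflecting coordinates, $f_\gamma(x)=\sum_j\lambda_jx_j$ and $f_{-\gamma}(x)=\sum_j\lambda_j(1-x_j)$, where $\lambda_j=|\gamma_j|/\max_k|\gamma_k|$. Also $t_\gamma\ge cv\ge c/n$. A cell specifies the orthant of $\gamma$ and a coordinate with $\lambda_j=1$. It confines each other $\lambda_j$ either to $[0,n^{-2}]$ or to an interval whose endpoints have ratio $1+\varepsilon_1$. This gives \eqref{e:depth} with at most $K(L/\varepsilon)^{d-1}$ cells.

For (c), use the directions proportional to $-\lambda$, where $\lambda_1=1$ and $\lambda_j=\exp(-2k_j\ell^2)$ for $j\ge2$, with integers $0\le k_j\le L/\ell^3$. There are $L^{d-1-o(1)}$ of them. Let
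\[
R^+=\{x\in(0,1/2)^d:\ |\log(\lambda_jx_j/x_1)|<\ell^2\text{ for all }j\},
\]
and let $R^-$ be its reflection in the center of the cube. These sets are disjoint. For $v\le n^{-\eta}$ we have $t_\gamma\le Kv^{1/d}<\min_j\lambda_j/2$, so $H(\gamma,v)$ is a simplex in $[0,1/2)^d$. Under the uniform law on this simplex, $\lambda_jx_j/x_1$ is a ratio of two independent standard exponentials for $j\ge2$. Thus $Q\{H(\gamma,v)\setminus R^+\}\le Ke^{-\ell^2}v$, and the same holds for the other sign.

\emph{Case (G).} Here $H(\gamma,v)=\{\gamma^Tx\ge z\}$, where $z$ does not depend on $\gamma$, and $|z|\le(2L)^{1/2}$ in (a). Write $x=x_1\gamma+x_\perp$ with $x_\perp$ orthogonal to $\gamma$. For a cell of diameter $\theta=c\varepsilon L^{-1/2}$ containing $\gamma$, the set in (a) lies in $\{|x_1-z|\le w\}$, where $w=K(\theta|x_\perp|+\theta^2|z|)$. With $\phi$ the standard normal density, its measure is at most
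\[
2\phi(z)\,\EE(we^{|z|w})\le K\theta\phi(z)\le K\theta L^{1/2}v.
\]
This proves (a). For (c), put $\theta=\ell L^{-1/2}$ and choose $N\asymp\theta^{1-d}$ directions so that the circular cones $R_j^\pm$ of half-angle $\theta$ around $\pm\gamma_j$ are disjoint. If $v\le n^{-\eta}$, then $z\ge(\eta L)^{1/2}$. A point of the half-space outside its cone has $|x_\perp|\ge\eta^{1/2}\ell$, and this has conditional probability at most $Ke^{-c\ell^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:null}]
\emph{Step 1: the covariates.} With probability tending to one,
\begin{equation}\label{e:count}
\big|\#\{i:X_i\in E\}-nQ(E)\big|\le L\{nQ(E)\}^{1/2}+L^2
\end{equation}
for all half-spaces $E$, by the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem~5.1]{BBL}. By Bernstein's inequality it also holds for any prescribed family of polynomially many sets. We include in this family the sets from Lemma~\ref{l:geom} used below, with $v=k/n$. We condition on covariates that satisfy \eqref{e:count} and have no ties in any of the finitely many nonrandom directions used below.

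The set $\pi(\gamma)[k]$ differs from $\{i:X_i\in H(\gamma,k/n)\}$ in at most $Lk^{1/2}+L^2$ elements. So, for $\gamma,\gamma'$ in one cell of Lemma~\ref{l:geom}(a),
\begin{equation}\label{e:close}
|\pi(\pm\gamma)[k]\,\triangle\,\pi(\pm\gamma')[k]|\le\varepsilon k+K(Lk^{1/2}+L^2).
\end{equation}
Both $k$ and $k^{1/2}/a$ are at most $a^{-2}+a^2k^2$. Hence \eqref{e:close} gives $d_a\le\varepsilon+KL^{-17}$ for $a\le a_+$.

\emph{Step 2: reduction to finitely many directions.} By \eqref{e:lin}, Proposition~\ref{p:layer} and Lemma~\ref{l:lik}(d),
\begin{equation}\label{e:repr}
\LR_n=2\max_\gamma\Big\{\int_0^{1-\epsilon'-p_0}\hat M^+_{\pi(\gamma)}(a)\dd a+\int_0^{p_0-\epsilon'}\hat M^-_{\pi(-\gamma)}(a)\dd a\Big\}-O_P(1).
\end{equation}
The integrands are nonnegative, so Lemma~\ref{l:lik}(a) gives
\begin{equation}\label{e:low}
\LR_n\ge\max_\gamma W_\gamma(I_n)-O_P(1).
\end{equation}

For an upper bound, use the partition with $\varepsilon=L^{-18}$ and fix a point $\gamma_{\mathcal C}$ in each cell. Let $D=D(\mathcal C)$ be the set of subjects whose covariates lie in $H(\gamma,2m/n)\cup H(-\gamma,2m/n)$ for some $\gamma\in\mathcal C$. Then $|D|\le Km$, and $D$ contains $\pi(\pm\gamma)[m]$ for every $\gamma\in\mathcal C$. By Lemma~\ref{l:lik}(b), with probability tending to one, all these lists satisfy
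\[
\hat M_\pi(a)\le\hat M_{\pi\cap D}(a)+1\{a\le a_+\}\hat M_{\pi\setminus D}(a).
\]
Insert this in \eqref{e:repr} for $a\ge a_-$, and use Lemma~\ref{l:lik}(c) for $a<a_-$. By Proposition~\ref{p:layer}, the lists $\pi\cap D$ contribute at most $U_D+K|D|\delta_n$. Let $W_\gamma^D$ denote $W_\gamma(I_n)$ computed after deleting $D$ from both lists. Lemma~\ref{l:lik}(a) now gives
\begin{equation}\label{e:up0}
\LR_n\le\max_{\mathcal C}\max_{\gamma\in\mathcal C}\{U_D+W_\gamma^D\}+O_P(\ell^4).
\end{equation}

Let $\pi,\pi'$ be two orderings of all subjects. The set $(\pi\setminus D)[k]$ equals $\pi[j]\setminus D$ for some $j\le k+|D|$. The initial segment $\pi'[j]\setminus D$ of $\pi'\setminus D$ differs from it in at most $|\pi[j]\triangle\pi'[j]|$ elements, and hence also in size by at most this number. Therefore
\[
|(\pi\setminus D)[k]\,\triangle\,(\pi'\setminus D)[k]|\le2\max_{j\le k+|D|}|\pi[j]\,\triangle\,\pi'[j]|.
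\]
Together with \eqref{e:close} and $ma_+^2\le2L^3$, this shows that within a cell the lists with $D$ deleted satisfy $d_a\le KL^{-15}$ on $I_n$. By \eqref{e:negl}, $W^D_\gamma-W^D_{\gamma_{\mathcal C}}$ is negligible. There are only polynomially many orderings and cells, so
\begin{equation}\label{e:up}
\LR_n\le\max_{\mathcal C}\{U_D+W^D_{\gamma_{\mathcal C}}\}+O_P(\ell^4).
\end{equation}
For each cell, the two terms in braces are independent.

\emph{Step 3: upper bound under (S).} Put $\rho=(d-1)/(d+1)$. Let $x>1$ and choose $t\in(0,1/2)$ with $tx-\psi(t)=\psi^*(x)$. The variable $G$ of Lemma~\ref{l:bm} that approximates $W^D_\gamma$ can be taken independent of $U_D$. By Markov's inequality, \eqref{e:cgf} and Lemma~\ref{l:edge},
\begin{equation}\label{e:chern}
\PP(U_D+W^D_\gamma>xL)\le\exp\{-L\psi^*(x)+K\ell^2\}+\exp(-L^{3/2}).
\end{equation}
There are at most $n^{\rho+o(1)}$ cells, and $\psi^*(x)>\rho$ for $x>\kappa_d$. Thus $\LR_n\le\{\kappa_d+o_P(1)\}L$.

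\emph{Step 4: upper bound under (R) and (G).} Now there are at most $L^K$ cells, so $\max_{\mathcal C}U_D=O_P(\ell^2)$ by Lemma~\ref{l:edge}. By \eqref{e:cut} and Lemma~\ref{l:stab},
\[
\|W_\gamma^D-W_\gamma(I_n)\|_q\le K_q\int_0^{a_+}\min(1,ma^2)^{1/3}\,\frac{\mathrm da}a\le K_q\ell .
\]
Fix $\eta\in(0,1)$. Take a second partition with $\varepsilon=L^{-\eta}$ and fix a representative in each of its cells. Let $\bar\gamma_{\mathcal C}$ be the representative of the cell that contains $\gamma_{\mathcal C}$. By Step~1 and Lemma~\ref{l:cancel},
\[
\|W^D_{\gamma_{\mathcal C}}-W_{\bar\gamma_{\mathcal C}}(I_n)\|_q\le K_qL^{1/2-\eta/4}.
\]
Taking a sufficiently large fixed $q$ shows that the maximum of these differences over all $\mathcal C$ is $o_P(L^{1/2})$. The second partition has at most $KL^{\eta(d-1)}V_n$ cells. So \eqref{e:md}, a union bound and \eqref{e:up} give
\[
\LR_n\le L+\{6L(\log V_n+\eta d\ell)\}^{1/2}+o_P(L^{1/2}).
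\]
Since $r_n=(6L\log V_n)^{1/2}$ and $\eta$ is arbitrary, the upper bound follows.

\emph{Step 5: lower bound under (S).} We use the multiscale second moment method of \cite{Kis}. Fix $x\in(1,\kappa_d)$ and an integer $J\ge2$, and put $b=\psi^*(x)<\rho$ and $v_j=n^{-j/J}$. The intervals
\[
I^{(j)}=[L^{18}(nv_j)^{-1/2},\,L^{-18}(nv_{j+1})^{-1/2}],\qquad 1\le j\le J-1,
\]
are disjoint subsets of $I_n$, with $\mu(I^{(j)})\sim L/J$. Let $W^{(j)}_\gamma$ be $W_\gamma(I^{(j)})$ computed after restricting $\pi(\pm\gamma)$ to the subjects in $H(\pm\gamma,v_j)\setminus H(\pm\gamma,v_{j+1})$. By \eqref{e:count}, \eqref{e:cut} and \eqref{e:negl}, the restriction causes a negligible change. For fixed $\gamma$ the variables $W_\gamma^{(j)}$ are independent, and \eqref{e:ld} gives
\[
\PP\{W^{(j)}_\gamma\ge xL/J+O(1)\}=n^{-b/J+o(1)}.
\]
Thus the event $E_\gamma=\{W_\gamma^{(j)}\ge xL/J\text{ for all }j\}$ has probability $n^{-b(J-1)/J+o(1)}$, uniformly in $\gamma$.

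Let $\Gamma$ be an $n^{-1/(d+1)}$-separated set of directions in a spherical cap of angular radius $\pi/4$, with $|\Gamma|\asymp n^\rho$. Put $\mathcal N=\sum_{\gamma\in\Gamma}1_{E_\gamma}$. For a pair $\gamma,\gamma'\in\Gamma$, let $r$ be the smallest $j\in\{1,\dots,J-1\}$ with $|\gamma-\gamma'|\ge K_1v_j^{1/(d+1)}$, and let $r=J$ if there is none. If $r=1$, then $E_\gamma$ and $E_{\gamma'}$ are independent by Lemma~\ref{l:geom}(b).

Let $2\le r<J$. The variables $W^{(j)}_{\gamma'}$ with $j\ge r$ use only the at most $Knv_r$ subjects in $H(\pm\gamma',v_r)$. These subjects do not enter $W^{(j)}_\gamma$ for $j\ge r$. Deleting them changes $W^{(j)}_\gamma$ negligibly for $j<r$, by \eqref{e:cut} and \eqref{e:negl}. After the deletion we have $(J-1)+(J-r)$ independent variables, so
\[
\PP(E_\gamma\cap E_{\gamma'})\le n^{-b(2J-1-r)/J+o(1)}.
\]
For $r=J$ this bound follows from the estimate for $\PP(E_\gamma)$. The number of pairs with a given $r\ge2$ is at most $Kn^{2\rho-\rho(r-1)/J}$. Therefore
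\[
\frac{\operatorname{Var}\mathcal N}{(\EE\mathcal N)^2}\le\sum_{r=2}^Jn^{-(\rho-b)(r-1)/J+o(1)}\longrightarrow0 .
\]
So some $E_\gamma$ occurs with probability tending to one, and \eqref{e:low} gives $\LR_n\ge x(1-1/J)L-O_P(1)$. Let $x\uparrow\kappa_d$ and $J\to\infty$.

\emph{Step 6: lower bound under (R) and (G).} Fix $\eta\in(0,1/4)$ and take the directions of Lemma~\ref{l:geom}(c). Split $I_n$ into $I'=[a_-,n^{\eta-1/2}]$ and $I=[n^{\eta-1/2},a_+]$. Restrict $\pi(\pm\gamma_j)$ to the subjects in $R_j^\pm$. For $k\le n^{1-\eta}$, this changes the set of the first $k$ entries in at most $K(L^{-18}k+Lk^{1/2}+L^2)$ elements. Larger $k$ contribute at most $2/(a^2k)\le2n^{-\eta}$ to $d_a$ when $a\in I$. By \eqref{e:negl}, the variables $W_{\gamma_j}(I)$, $j\le N$, are therefore independent up to negligible errors.

By \eqref{e:md}, each of them exceeds $\mu(I)+\{6(1-\eta)\mu(I)\log V_n\}^{1/2}+2$ with probability $V_n^{-1+\eta+o(1)}$. Since $N=V_n^{1+o(1)}$, with probability tending to one
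\[
\max_jW_{\gamma_j}(I)\ge\mu(I)+\{6(1-\eta)\mu(I)\log V_n\}^{1/2}.
\]
The lower tail in \eqref{e:md} and a union bound give, with probability tending to one,
\[
\min_jW_{\gamma_j}(I')\ge\mu(I')-\{12\mu(I')\log V_n\}^{1/2}.
\]
Here $\mu(I)=(1-2\eta)L-36\ell$ and $\mu(I')=2\eta L-36\ell$. Add the two bounds, use \eqref{e:low}, and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:pvalue}]
We have $\log\EE\exp(t\bar\chi_n^2)=\sum_{k=2}^n\log\{1+\psi(t)/k\}=L\psi(t)+O(1)$. Hence $\bar\chi_n^2$ satisfies \eqref{e:ld} and \eqref{e:md} with $\mu=L$. Apply these at $L+(1\pm\eta)r_n$, use Theorem~\ref{t:null}, and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:any}]
The $X_i$ are almost surely distinct. Treat each of the $O(n^{2d-2})$ orderings as a cell, and let $D$ consist of its first $m$ and last $m$ entries. Then \eqref{e:up0} and \eqref{e:chern} follow as before, without using (A3). A union bound with $x>\kappa(2d-2)$ completes the proof.
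\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:power}]
(i) Let $\gamma_n$ be the index of $p_n$, and write $\LR_n=A_1+A_2$ with
\[
A_1=2\max_{\gamma,\varphi}\sum_i[\hat l_i\{\varphi(\gamma^TX_i)\}-\hat l_i\{p_n(X_i)\}],\qquad A_2=2\min_{p'}\sum_i[\hat l_i\{p_n(X_i)\}-\hat l_i(p')].
\]
Adding to the true link any non-decreasing function bounded in absolute value by $a_+$ gives an element of $\mathcal M_{\epsilon'}$. By \eqref{e:lin} and Proposition~\ref{p:layer}, $A_1\ge\hat W_{\gamma_n}(I_n)$, where the scores are taken at $p_n$. They satisfy \eqref{e:scores}, so Lemmas~\ref{l:lik}(a) and~\ref{l:bm} apply. With $t=-L^{-1/2}$ in \eqref{e:cgf}, we get $A_1\ge L-O_P(L^{1/2})$.

Let $\|\cdot\|$ be the norm of $L_2(Q)$. Since $y-\log(1+y)\asymp y^2$ for $1+y\in[\epsilon',1/\epsilon']$, \eqref{e:lin} and \eqref{e:scores} give
\[
\mathrm{KL}(P_{p_n},P_{p'})\asymp\|p_n-p'\|^2=\|p_n-\bar p\|^2+(\bar p-p')^2,\qquad\bar p=\EE p_n(X).
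\]
In particular $s_n\asymp n\operatorname{Var}\{p_n(X)\}$. After centering, $\sum_i[l_i\{p_n(X_i)\}-l_i(\bar p)]$ is $O_P(n^{1/2})\|p_n-\bar p\|$ by Chebyshev's inequality. The functions $l_i'$ and $l_i''$ are bounded, so the centered sum of the $l_i'(p')$ is $O_P(n^{1/2})$ uniformly in $p'$. Hence, after centering, $\sum_i\{l_i(\bar p)-l_i(p')\}$ is $O_P(n^{1/2})|\bar p-p'|$ uniformly in $p'$. By (A2), replacing $l_i$ by $\hat l_i$ changes the total by at most $O_P(n^{-1/2})\sum_i\{|p_n(X_i)-\bar p|+|\bar p-p'|\}$.

All three errors are $O_P(1)y^{1/2}$ uniformly in $p'$, where $y=2n\mathrm{KL}(P_{p_n},P_{p'})\ge s_n$. Thus
\[
A_2\ge\inf_{y\ge s_n}\{y-O_P(1)y^{1/2}\}\ge s_n-O_P(1+s_n^{1/2}).
\]
The statement about the test follows from Theorem~\ref{t:null} and $L^{1/2}=o(r_n)$.

(ii) We combine a random direction with a multiscale prior, in the spirit of the lower bound for a known ordering in \cite{WWG}. Use Lemma~\ref{l:geom}(c) with $\eta=1/4$. Put $J=\lfloor L/8\rfloor$ and $v_j=4^{-j}n^{-1/4}\ge n^{-1/2}$ for $1\le j\le J$. Draw $\gamma$ uniformly from $\gamma_1,\dots,\gamma_N$. Draw independent Bernoulli variables $\omega_1,\dots,\omega_J$ with mean $w=c_1(\log N/J)^{1/2}$, where $c_1>0$ is small. Let $p=p_0+b$, where
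\[
b(x)=\sum_{j=1}^J\omega_j(nv_j)^{-1/2}\,1\{x\in H(\gamma,v_j)\}.
\]
Since $0\le b\le2n^{-1/4}$, this is a monotone single-index incidence satisfying (A1). We have $n\int b^2\dd Q\ge\sum_j\omega_j$, and $b$ vanishes outside a set of measure $n^{-1/4}$. So $s_n(p)\ge c\sum_j\omega_j$. As $wJ\asymp r_n\to\infty$, the prior probability that $s_n(p)\ge cr_n$ tends to one for a suitable $c$.

The density of $P_p$ with respect to $P_{p_0}$ is $1+b(X)\xi$, where $\xi$ is the score at $p_0$. Let $b'$ be an independent draw from the prior. The density of the mixture of the laws $P_p^n$ has second moment under $P_{p_0}^n$ at most $\EE\exp(Kn\int bb'\dd Q)$. If the two directions differ, then
\[
Q\{H(\gamma,v_j)\cap H(\gamma',v_k)\}\le\min\{v_j,v_k,L^{-18}(v_j+v_k)\}\le2L^{-9}(v_jv_k)^{1/2},
\]
so $n\int bb'\dd Q\le2J^2L^{-9}\to0$. If they coincide, then $n\int bb'\dd Q=\sum_j\omega_jy_j$, where $y_j=\sum_k\omega_k'2^{-|j-k|}\le3$ and $\sum_jy_j\le3\sum_k\omega_k'$. Integrating first over $\omega$ and then over $\omega'$ gives
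\[
\EE\exp\Big(K\sum_j\omega_jy_j\Big)\le\EE\exp\Big(K'w\sum_k\omega'_k\Big)\le\exp(K''w^2J)=N^{K''c_1^2},
\]
with constants that do not depend on $c_1$. The second moment is thus at most $1+o(1)+N^{K''c_1^2-1}$, which tends to one for small $c_1$. Hence the total variation distance between the mixture and $P_{p_0}^n$ tends to zero, and the claim follows.
\end{proof}

\end{document}
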